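# Offline Multi-agent Reinforcement Learning with Any Number of Players via Calibrated Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time needed to learn a correlated equilibrium of a general-sum Markov game from offline data when the number of players is large. The data are assumed to cover the unilateral deviations of some Nash equilibrium with coefficient $C$. The behavior policy is either known, or unknown and independent across players. Rewards and transitions are arbitrary. For $m$ players, $A$ actions per player, $S$ states, horizon $H$, accuracy $\epsilon$ and failure probability $\delta$, put $N=2mASHC/(\epsilon\delta)$. We give an algorithm that uses $N^{O(\log N)}$ samples and $N^{O(H+\log N)}$ time. Earlier methods for this problem take time exponential in $m$ even when $H=1$.

Both terms in the exponent are necessary under standard hardness assumptions, even for coarse correlated equilibria. The hardness of sparse parity with noise excludes time $N^{o(\log N)}$ for one-step games with binary actions and uniform data. The randomized exponential time hypothesis excludes time $N^{o(H)+O(\log N)}$.

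## 1 Introduction

Offline multi-agent reinforcement learning (MARL) asks for an equilibrium of an unknown Markov game, given only a log of past play. The appropriate condition on the log is *unilateral coverage*: it should cover some Nash equilibrium (NE) together with every deviation by a single player (Cui and Du, 2022a; Zhong et al., 2022).

The central obstacle is the *curse of multiagents*. With $m$ players and $A$ actions each there are $A^m$ joint actions, and a useful algorithm should not pay for all of them. Online, the obstacle has been removed for correlated and coarse correlated equilibria (CE and CCE). V-learning finds them with polynomial time and polynomially many samples (Jin et al., 2021; Song et al., 2022).

Offline, the progress has been statistical. Cui and Du (2022b) introduced a strategy-wise bonus whose error bound depends on the sum of the action counts. Their bound applies once the data contain every joint action in the support of the equilibrium. Zhang et al. (2023) used importance weights from the behavior policy to avoid the joint action space. Both methods search a strategy class of exponential size. Cui and Du left efficient algorithms for CE and CCE as an open problem. We address it in the regime that motivated their work:

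> *Can a correlated equilibrium be learned offline under unilateral coverage with neither time nor sample size exponential in the number of players?*

We show that it can, and we identify the best possible exponent of the running time up to a constant factor.

### 1.1 Main Novelties and Contributions

**1. An algorithm for any number of players.** Calibrated Menu Planning (CMP) learns an $\epsilon$-CE from $N^{O(\log N)}$ samples in time $N^{O(H+\log N)}$ (Theorem 1). It accepts an arbitrary correlated behavior policy whose probabilities can be evaluated. If the players acted independently in the log, it needs no knowledge of the behavior policy. In that case it is polynomial in $m$ when the other parameters are fixed.

**2. Matching lower bounds.** The term $\log N$ is necessary already for $H=1$ (Theorem 2), and the term $H$ is necessary as well (Theorem 3). These conditional bounds allow any history-dependent CCE as output. Offline equilibrium learning is therefore computationally harder than its online counterpart.

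**3. Calibrated menus.** We plan on a small random set of joint actions, using a model that may be wrong at every individual joint action. The model is trained until the planner cannot exploit its errors.

**4. List decoding by crossover.** Suppose a product distribution is hidden inside an arbitrary distribution that can be sampled and evaluated. We locate it in polynomial time, up to logarithmic total squared Hellinger distance (Lemma 3). This is how CMP handles correlated behavior policies.

### 1.2 Technical Overview of Calibrated Menus

Consider a one-step game with behavior distribution $b$ and a covered NE $\pi$. Draw a *menu* of polynomially many joint actions from $b$. Reweighting the menu by $\pi/b$ gives an approximate CE. If the payoffs were known, a linear program over the menu would therefore find one.

The payoffs are not known, and a typical joint action appears in the data at most once. We run the program with a learned model instead, and require two properties of it.

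First, the model must be accurate on average under $\pi$ and its deviations, so that the program has a good solution. We do not know $\pi$. However, $\pi/b$ is close to a linear combination of quasi-polynomially many explicit functions, so it suffices to match the data on those.

Second, the model must be accurate on average under the program's own solution. This requirement is circular, but it can be tested. We build the menu from logged actions, hide their outcomes from the program, and compare its predictions with those outcomes afterwards. If the comparison often fails, a hybrid argument produces a function correlated with the model's error. A gradient step along this function reduces the squared error of the model, which can happen only a bounded number of times.

### 1.3 Related Work

**Offline MARL.** Two-player zero-sum games admit efficient algorithms (Cui and Du, 2022a,b; Yan et al., 2022). For many players, tractable methods use additional structure. Zhan et al. (2025) assume low interaction rank. Chen and Zhang (2026) treat KL-regularized one-step games, with a factor exponential in the number of players in their bound. We retain from Cui and Du (2022b) the idea of comparing pessimistic values with optimistic deviation values.

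**Equilibrium computation.** Gan and Majumdar (2025) compute optimal history-dependent CE in known games. Anagnostides et al. (2026) compute normal-form CE in known games with a fixed number of players. Our linear program uses the sequence form (Koller et al., 1996) and sparsification by sampling (Lipton et al., 2003). Hardness of equilibria with side constraints goes back to Gilboa and Zemel (1989). In our lower bounds, missing data impose the constraints.

**Learning theory.** Our training loop follows work on regularity, multicalibration and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021). The low-degree tests follow Even et al. (1992) and Kalai et al. (2008). Noisy parities are a standard source of hardness in agnostic learning (Feldman et al., 2009). Lemma 3 is a list-decoding result in the sense of Charikar et al. (2017), with additional access to probabilities. It uses the swap symmetry behind the product test of Harrow and Montanaro (2013). Truncating a product vector around a nearby one also appears in Bakshi et al. (2025).

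## 2 Preliminaries

**Notations.** We write $\Delta(X)$ for the distributions on $X$ and $a=(a_j,a_{-j})$ for a joint action. Running times omit a polynomial factor in the bit length of the input numbers.

**Multi-player General-sum Markov Game.** The game has a state space $\mathcal S$ of size $S$, a joint action space $\mathcal A=\prod_{j\in[m]}\mathcal A_j$ with $|\mathcal A_j|\le A$, a horizon $H$, and a fixed initial state $s_1$. Each step yields a random reward in $[0,1]$ for each player. We call $x=(h,s)$ a *stage*.

A *strategy* $\pi$ assigns a product distribution $\pi_x=\prod_j\pi_{x,j}$ to each stage. Let $V_j^\pi$ be the expected total reward of player $j$, and let $d_h^\pi$ be the state-action distribution at step $h$. Define
$$\mathrm{Gap}(\pi)=\max_j\max_{\pi_j'}\big(V_j^{\pi_j',\pi_{-j}}-V_j^\pi\big).$$
A strategy with zero gap is an NE.

**Correlated Equilibria.** A *mediator* $\sigma$ privately recommends an action to each player at each step, using internal randomness and the past history. Let $\mathrm{Gap}_{\rm CE}(\sigma)$ be the most that one player can gain by choosing actions as an arbitrary function of the past history and its current recommendation. Let $\mathrm{Gap}_{\rm CCE}(\sigma)$ be the most that one player can gain by following a deterministic Markov policy that ignores the recommendations. Then $\mathrm{Gap}_{\rm CCE}\le\mathrm{Gap}_{\rm CE}$. Our upper bound controls the larger gap, and our lower bounds concern the smaller one.

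**Offline Markov Game.**

**Assumption 1.** For each $h$, the dataset contains $n$ tuples $(s,a,\mathbf r,s')$. Here $(s,a)$ has law $d_h(s,a)=d_h(s)\,b_{(h,s)}(a)$, and $(\mathbf r,s')$ is generated by the game. All tuples are independent.

Such a dataset can be extracted from $nH$ independent episodes of a Markov behavior policy $b$.

**Assumption 2.** One of the following holds, and the learner is told which.

- **(K)** An oracle returns $b_x(a)$ for any $x$ and $a$. The distributions $b_x$ are arbitrary.
- **(P)** Each $b_x$ is an unknown product distribution.

**Definition 1** (Cui and Du, 2022b). The unilateral coefficient $C(\pi)$ is the least $C$ such that
$$d_h^{\pi_j',\pi_{-j}}(s,a)\le C\,d_h(s,a)\qquad\text{for all }h,j,\pi_j',s,a.$$

The learner receives an integer $C\ge1$ and numbers $\epsilon,\delta\in(0,1)$. Throughout, $N=2mASHC/(\epsilon\delta)$.

## 3 An Algorithm for Offline Markov Games with Many Players

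Set
$$\xi=\frac1{\lceil54ASH^2/\epsilon\rceil},\qquad R=\frac C\xi,\qquad D=\begin{cases}\log_2N&\text{in case (K)},\\ \log_2(2ASHC/\epsilon)&\text{in case (P)}.\end{cases}$$
A stage is *known* if it has at least $n_0$ tuples, where $n_0=N^{O(D)}$ is fixed in Appendix B.4. Every sampling step uses fresh tuples, and the algorithm aborts if they run out.

Fix a comparator strategy $\pi$, which is used only in the analysis. A known stage $x$ is *$j$-covered* if $\pi_{x,-j}(a_{-j})\le R\,b_x(a)$ for all $a$. It is *covered* if this holds for some $j$. At a covered stage, the ratio $w_x=\pi_x/b_x$ is at most $R$.

**Channels.** A *channel* $\kappa=(x,j,c)$ describes what happens at $x$ when $a$ is recommended and player $j$ plays $c$. Let $q^{\rm true}_\kappa(\cdot|a)$ be the law of $(r,s')$ under the joint action $(c,a_{-j})$, where $r\in\{0,1\}$ is an unbiased rounding of the reward of player $j$. We add a symbol for missing information and put $\mathcal O=(\{0,1\}\times\mathcal S)\cup\{\perp\}$.

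**Lemma 1.** *For each channel $\kappa=(x,j,c)$ at a known stage, there is a function $\lambda_\kappa:\mathcal A\to[0,1]$ such that we can sample $a\sim b_x$ together with*
$$o\sim q_\kappa^*(\cdot|a):=\lambda_\kappa(a)\,q^{\rm true}_\kappa(\cdot|a)+(1-\lambda_\kappa(a))\,\mathbf 1_\perp ,$$
*using $\mathrm{poly}(N)$ time and tuples in expectation. If $x$ is $j$-covered, then $\mathbb E_{\pi_x}[1-\lambda_\kappa]\le\xi$.*

A *model* $q$ consists of maps $q_\kappa:\mathcal A\to\Delta(\mathcal O)$. At unknown stages, both $q_\kappa$ and $q_\kappa^*$ are the point mass at $\perp$. The *advantage* of a test $f:\mathcal A\times\mathcal O\to[0,1]$ is
$$\mathrm{adv}_\kappa(f)=\mathbb E_{a\sim b_x}\big\langle q_\kappa^*(\cdot|a)-q_\kappa(\cdot|a),\,f(a,\cdot)\big\rangle .$$

**Coverage tests.** The first family of tests makes the model accurate under $\pi$.

**Lemma 2.** *There is an explicit $B=N^{O(D)}$ with the following property. In time $N^{O(D)}$ we can construct, for every known stage, a family $\mathcal T_x$ of at most $B$ functions $\mathcal A\to[0,1]$, each computable in time $N^{O(D)}$. For any fixed $\pi$, with probability at least $1-\delta/6$, every covered stage has coefficients $(\theta_t)_{t\in\mathcal T_x}$ with*
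$$\sum_t|\theta_t|\le B,\qquad \mathbb E_{b_x}\Big|w_x-\sum_t\theta_t\,t\Big|\le\xi .$$

The *coverage tests* for a channel of player $j$ at $x$ are the functions $t(a)\mathbf 1\{a_j=c\}\mathbf 1\{o=o'\}$, for $t\in\mathcal T_x$, $c\in\mathcal A_j$ and $o'\in\mathcal O$.

**Planning on menus.** Let $\delta_0=\delta/(24HSmA)$, and choose $K=\mathrm{poly}(N)$ such that
$$2A(SK)^He^{-\xi^2K/(RH^2)}\le\delta_0,\qquad 4HSmA^2|\mathcal O|\,e^{-2\xi^2K/R^2}\le\delta/6. \tag{1}$$
The *menu* of a known stage consists of $K$ independent draws $a^{x,1},\dots,a^{x,K}$ from $b_x$. At an unknown stage it consists of $K$ copies of a fixed joint action.

A *node* is a sequence $\tau=(s_1,i_1,\dots,i_{h-1},s_h)$ with indices in $[K]$. Its stage is $x=(h,s_h)$. A *plan* consists of numbers $p_\tau(i)$ satisfying
$$\sum_ip_\tau(i)=\bar p_\tau,\qquad 0\le p_\tau(i)\le\frac{2R}K\,\bar p_\tau, \tag{2}$$
where $\bar p_{\rm root}=1$ and $\bar p_{(\tau,i,s')}=p_\tau(i)$. The associated mediator draws $i$ with probability $p_\tau(i)/\bar p_\tau$ and recommends $a^{x,i}$. After seeing the next state $s'$, it moves to the node $(\tau,i,s')$.

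For each player we track the reward from obeying (sign $+$) and the least loss achievable by deviating (sign $-$). Put $g^+(r)=r$, $g^-(r)=1-r$, $\Phi^+(c)=\{c\}$ and $\Phi^-(c)=\mathcal A_j$. Starting from $Y=0$ at step $H+1$, define
$$z^{j,\pm}_{\tau,i}(r,s')=p_\tau(i)\,g^\pm(r)+Y^{j,\pm}_{(\tau,i,s')},\qquad z^{j,\pm}_{\tau,i}(\perp)=0,$$
$$Y_\tau^{j,\pm}=\sum_{c\in\mathcal A_j}\ \min_{c'\in\Phi^\pm(c)}\ \sum_{i:\,a_j^{x,i}=c}\big\langle q_{(x,j,c')}(\cdot|a^{x,i}),\,z^{j,\pm}_{\tau,i}\big\rangle. \tag{3}$$
By induction, $0\le Y^{j,\pm}_\tau\le(H-h+1)\bar p_\tau$ and $0\le z^{j,\pm}_{\tau,i}\le Hp_\tau(i)$.

The procedure $\mathsf{Plan}$ returns a plan attaining
$$\mathrm{OPT}=\max_p\min_j\big(Y^{j,+}_{\rm root}+Y^{j,-}_{\rm root}\big).$$
Recursion (3) is monotone, so replacing each minimum by a variable bounded above by its arguments gives an equivalent linear program. We solve it deterministically and then compute $Y$ and $z$ from (3).

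**Alarm tests.** Fix a channel $\kappa=(x,j,c')$. Given all the menus and outcomes $o_1,\dots,o_K$ for the items at $x$, run $\mathsf{Plan}$, which does not see the outcomes. Set $\mathsf{Alarm}_\kappa=1$ if some node $\tau$ at $x$, some sign and some $c\in\mathcal A_j$ satisfy
$$\sum_{i:\,a_j^{x,i}=c}\Big(\big\langle q_\kappa(\cdot|a^{x,i}),z^{j,\pm}_{\tau,i}\big\rangle-z^{j,\pm}_{\tau,i}(o_i)\Big)>\xi\,\bar p_\tau . \tag{4}$$
Otherwise set it to $0$.

A random *alarm test* is generated as follows. Choose $i\in[K]$ uniformly and draw all menu items except $a^{x,i}$. The items at $x$ before $i$ are drawn together with outcomes from $q_\kappa^*$, by Lemma 1. The items after $i$ receive simulated outcomes from $q_\kappa$. Freeze these choices and the current model. The test $f(a,o)$ is the value of $\mathsf{Alarm}_\kappa$ when $(a^{x,i},o_i)=(a,o)$.

Finally, put
$$\gamma=\frac13\min\Big\{\frac\xi B,\frac{\delta_0}{2K}\Big\},\qquad T=\Big\lceil\frac{2HSmA|\mathcal O|}{\gamma^2}\Big\rceil+1.$$

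> **Algorithm 1: Calibrated Menu Planning (CMP)**
>
> 1. Construct the families $\mathcal T_x$. At known stages, initialize $q_\kappa(\cdot|a)$ to be uniform.
> 2. Repeat at most $T$ times:
>    - For each channel at a known stage, take all coverage tests and $\lceil(2K/\delta_0)\ln(12T/\delta)\rceil$ independent alarm tests.
>    - Estimate their advantages to within $\gamma$, with total failure probability $\delta/(12T)$.
>    - If every estimate has absolute value at most $2\gamma$, leave the loop.
>    - Otherwise choose one violating pair $(\kappa,f)$. With the sign of its estimate, make the Euclidean projection update
>    $$q_\kappa(\cdot|a)\leftarrow\mathrm{proj}_{\Delta(\mathcal O)}\Big(q_\kappa(\cdot|a)\pm\frac\gamma{|\mathcal O|}f(a,\cdot)\Big).$$
> 3. Draw fresh menus, run $\mathsf{Plan}$, and output its mediator $\sigma$.

### 3.1 Computational Efficiency

The model is stored as its list of updates. To evaluate an alarm test at $a$, we need the earlier model only at that same $a$, since its predictions on the frozen items can be stored. The cost of evaluation therefore grows additively over the rounds. This is the reason for keeping a separate map for each channel. With one shared model of the game, each round would also evaluate its predecessor at all unilateral deviations from $a$.

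**Proposition 1.** *With the sample size $n=N^{O(D)}$ specified in Appendix B.4, CMP runs in time $N^{O(H+D)}$.*

### 3.2 Sample Complexity Guarantees for CMP

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With $n=N^{O(D)}$ and in time $N^{O(H+D)}$, CMP outputs a mediator $\sigma$ such that, with probability at least $1-\delta$,*
$$\mathrm{Gap}_{\rm CE}(\sigma)\le\min_{\pi:\,C(\pi)\le C}\mathrm{Gap}(\pi)+\epsilon .$$

**Corollary 1.** *If some NE has unilateral coefficient at most $C$, an $\epsilon$-CE can be learned from $N^{O(\log N)}$ samples in time $N^{O(H+\log N)}$. In case (P), both quantities are polynomial in $m$ for fixed $A,S,H,C,\epsilon$.*

The theorem involves neither the number of joint actions nor the smallest behavior probability. It applies even when almost all of the support of the equilibrium is absent from the data.

## 4 Computational Lower Bounds for Offline Markov Games

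A *learner* is an algorithm that outputs a mediator with $\mathrm{Gap}_{\rm CCE}\le\epsilon$, with probability at least $1-\delta$, whenever some NE has unilateral coefficient at most $C$. It may choose its sample size and represent the mediator in any way. Its running time includes reading the data and running the mediator for one episode.

For $U\subseteq[L]$, let $\chi_U(u)=\bigoplus_{i\in U}u_i$. A noisy example is a pair $(u,\chi_U(u)\oplus e)$, where $u$ is uniform on $\{0,1\}^L$ and $e\sim\mathrm{Ber}(1/4)$ is independent of $u$.

**Assumption 3** (sparse parity with noise). No randomized algorithm running in time $L^{o(\log L)}$ recovers every $U$ of size $\lfloor\log_2L\rfloor$ from noisy examples with probability $2/3$.

Known algorithms take time $L^{\Omega(|U|)}$ (see Valiant, 2015), and this is unavoidable for statistical query algorithms (Blum et al., 1994).

**Theorem 2.** *Under Assumption 3, no learner runs in time $N^{o(\log N)}$. This holds even for $H=1$, $A=2$, the uniform behavior policy and $C\le2m$.*

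The randomized exponential time hypothesis (ETH) states that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables.

**Theorem 3.** *Under randomized ETH, no learner runs in time $N^{o(H)+O(\log N)}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner runs in polynomial time. Both statements hold even when the data come from a known product policy and the covered NE is deterministic and subgame perfect.*

The two barriers have different sources. In Theorem 2 it is hard to extract the relevant payoffs from the data. In Theorem 3 the covered part of the game may be given explicitly, and it is hard to select an equilibrium whose deviations stay inside it. Both constructions satisfy (K) and (P) at once.

## 5 Conclusion

Under the stated hardness assumptions, learning a correlated equilibrium offline takes time $N^{\Theta(H+\log N)}$ in the worst case. Exponential dependence on the number of players can be avoided, while exponential dependence on the horizon cannot.

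Several questions remain. We do not know whether the same running time is possible with polynomially many samples. In case (K), CMP evaluates the behavior policy at joint actions outside the dataset, and it would be useful to rely on logged probabilities alone. It would also be useful to find stronger coverage conditions that make long horizons tractable.

## References

- Anagnostides, Daskalakis, Farina, Golowich, Sandholm, Zhang (2026). Normal-form correlation in Markov games. arXiv:2610.03621.
- Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell, Tang (2025). Learning the closest product state. STOC.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Charikar, Steinhardt, Valiant (2017). Learning from untrusted data. STOC.
- Chen, Zhang (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.
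- Cui, Du (2022a). When are offline two-player zero-sum Markov games solvable? NeurIPS.
- Cui, Du (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. NeurIPS.
- Dwork, Kim, Reingold, Rothblum, Yona (2021). Outcome indistinguishability. STOC.
- Even, Goldreich, Luby, Nisan, Veličković (1992). Approximations of general independent distributions. STOC.
- Feldman, Gopalan, Khot, Ponnuswami (2009). On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput.
- Gan, Majumdar (2025). Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.
- Gilboa, Zemel (1989). Nash and correlated equilibria: some complexity considerations. Games Econ. Behav.
- Harrow, Montanaro (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. J. ACM.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. ICML.
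- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Kalai, Klivans, Mansour, Servedio (2008). Agnostically learning halfspaces. SIAM J. Comput.
- Koller, Megiddo, von Stengel (1996). Efficient computation of equilibria for extensive two-person games. Games Econ. Behav.
- Lipton, Markakis, Mehta (2003). Playing large games using simple strategies. EC.
- Lokshtanov, Marx, Saurabh (2018). Slightly superexponential parameterized problems. SIAM J. Comput.
- Song, Mei, Bai (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR.
- Trevisan, Tulsiani, Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC.
- Valiant (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM.
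- Yan, Li, Chen, Fan (2022). Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
- Zhan, Fujimoto, Zhu, Lee, Jiang, Efroni (2025). Exploiting structure in offline multi-agent RL: the benefits of low interaction rank. ICLR.
- Zhang, Bai, Jiang (2023). Offline learning in Markov games with general function approximation. ICML.
- Zhong, Xiong, Tan, Wang, Zhang, Wang, Yang (2022). Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. ICML.

## A Technical Lemmas

In this appendix we fix a stage and omit it from the notation. In Appendices A and B.1–B.3, known stages are given an unlimited supply of independent tuples. Appendix B.4 removes this convention.

### A.1 Sampling a Channel

*Proof of Lemma 1.* Let $\Lambda=R/\xi$. In both cases, first draw $a^0\sim b$.

**Case (K).** Let $G=\{a:b(a)\le\Lambda b(c,a_{-j})\}$ and $\lambda=\mathbf 1_G$. If $a^0\notin G$, return $(a^0,\perp)$. Otherwise repeat the following trial until it accepts.

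Take a fresh tuple with joint action $a'$, and reject unless $a_j'=c$. Form $a$ by replacing $a'_j$ with a uniform element of $\mathcal A_j$. With probability $\mathbf 1_G(a)\,b(a)/(\Lambda b(a'))$, accept and return $a$ with the outcome of the tuple.

One trial returns a given $a\in G$ with probability $b(a)/(\Lambda|\mathcal A_j|)$, and its outcome has law $q^{\rm true}_\kappa(\cdot|a)$. Hence the procedure has the required law. The loop is entered with probability $b(G)$, so the expected number of trials is at most $\Lambda A$.

If the stage is $j$-covered and $a\notin G$, then
$$\pi(a)\le\pi_{-j}(a_{-j})\le R\,b(c,a_{-j})<\xi\,b(a).$$
Thus $\pi(G^c)\le\xi$.

**Case (P).** Inspect $\Lambda$ fresh tuples. If one has $a_j'=c$, take the first such tuple and return $(a_j^0,a_{-j}')$ with its outcome. Otherwise return $(a^0,\perp)$. Since $b$ is a product, this has the required law with $1-\lambda=(1-b_j(c))^\Lambda$. At a $j$-covered stage, summing the defining inequality over $a_{-j}$ gives $b_j(c)\ge1/R$. Hence $1-\lambda\le e^{-1/\xi}\le\xi$. ∎

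### A.2 List Decoding by Crossover

**Lemma 3.** *Suppose $b\in\Delta(\mathcal A)$ can be sampled and evaluated. Let $\pi\le Rb$ be an unknown product distribution, and put $\ell=\ln(32R^5m^2)$. In time $\mathrm{poly}(m,A,R,\log(1/\delta'))$ we can produce at most $\lceil8R\ln(1/\delta')\rceil$ product distributions such that, with probability at least $1-\delta'$, one of them, $\mu$, satisfies*
$$\sum_{j}\big\|\sqrt{\pi_j}-\sqrt{\mu_j}\big\|_2^2\le50\,\ell .$$

*Proof.* For a pair $y=(a,a')$, write $\beta(y)=b(a)b(a')$. For $I\subseteq[m]$, let $y^I$ be the pair obtained by exchanging $a_j$ and $a'_j$ for all $j\in I$.

One *attempt* draws an anchor $a\sim b$. It then repeatedly draws $a'\sim b$ and a uniform subset $I$, and accepts $a'$ with probability $\min\{1,\beta(y^I)/\beta(y)\}$. After $mA$ acceptances, it outputs the product of the empirical marginals of the accepted points. It gives up after $8R^2mA$ draws. We show that an attempt succeeds with probability at least $1/(8R)$, so that independent repetition proves the lemma.

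**Step 1: good anchors.** On the support of $b$, define
$$\alpha(a,a')=\mathbb E_I\min\{1,\beta(y^I)/\beta(y)\},\qquad W(y)=\beta(y)\,\alpha(a,a'),\qquad \bar\alpha(a')=\mathbb E_{a\sim\pi}\,\alpha(a,a').$$
Exchanging coordinates preserves $\pi(a)\pi(a')$. Therefore
$$\pi(a)\pi(a')/R^2\le W(y)\le\mathbb E_I\,\beta(y^I). \tag{5}$$
Call $a$ *good* if
$$\pi(a)\ge b(a)/2\qquad\text{and}\qquad\sum_{a'}b(a')\frac{\alpha(a,a')}{\bar\alpha(a')}\le4,$$
with $0/0=0$. Under $\pi$, the first condition fails with probability at most $1/2$. By Markov's inequality, the second fails with probability at most $1/4$. Good anchors therefore have $b$-mass at least $1/(4R)$.

Fix a good anchor, and let $\nu$ be the law of an accepted point. By (5), the acceptance probability is at least $1/(2R^2)$. For any sets $F,F'\subseteq\mathcal A$, Cauchy–Schwarz together with $\alpha\le1$ and $\pi\le Rb$ gives
$$\nu(F')\le4R^2\Big(\sum_{a'\in F'}b(a')\bar\alpha(a')\Big)^{1/2}\le4R^2\big(\pi(F^c)+R\,W(F\times F')\big)^{1/2}. \tag{6}$$

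**Step 2: the marginals of $\nu$ are close to those of $\pi$.** With $0/0=0$, put
$$f_j(c)=\frac{\nu_j(c)-\pi_j(c)}{\nu_j(c)+\pi_j(c)}\in[-1,1],\qquad Z=\sum_{j,c}\frac{(\nu_j(c)-\pi_j(c))^2}{\nu_j(c)+\pi_j(c)}.$$
Let $f(a)=\sum_jf_j(a_j)$, $g(a)=\sum_jf_j(a_j)^2$ and $f^\pm=f\pm g/8$. Then $\mathbb E_\nu f-\mathbb E_\pi f=Z$ and $\mathbb E_\nu g+\mathbb E_\pi g=Z$, so
$$\mathbb E_\nu f^--\mathbb E_\pi f^+=7Z/8. \tag{7}$$
Define
$$F=\{f^+\le\mathbb E_\pi f^++Z/4+4\ell\},\qquad F'=\{f^->\mathbb E_\pi f^++Z/4+12\ell\}.$$

Under $\pi$, the function $f^+$ is a sum of independent terms, each with range at most $2$. Its variance is at most $(9/8)^2Z$. Since $\frac98\sqrt{2Z\ell}+\frac43\ell\le Z/4+4\ell$, Bernstein's inequality gives $\pi(F^c)\le e^{-\ell}$.

For any pair $y=(a,a')$, put $G(y)=g(a)+g(a')$. Every pair in $F\times F'$ belongs to
$$E=\{y:\ f(a')-f(a)>G(y)/8+8\ell\}.$$
A random exchange leaves $G$ unchanged. It turns $f(a')-f(a)$ into a Rademacher sum whose squared coefficients add up to at most $2G$. Since $G/8+8\ell\ge2\sqrt{G\ell}$, Hoeffding's inequality gives $\mathbb P_I(y^I\in E)\le e^{-\ell}$ for every $y$. The map $y\mapsto y^I$ is an involution, so (5) yields
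$$W(F\times F')\le\sum_y\beta(y)\,\mathbb P_I(y^I\in E)\le e^{-\ell}.$$

Now (6) gives $\nu(F')\le4R^2\sqrt{2Re^{-\ell}}=1/m$. Since $f^-\le m$ and $f^+\ge-m$, equation (7) implies
$$7Z/8\le Z/4+12\ell+2.$$
Hence $\sum_j\|\sqrt{\nu_j}-\sqrt{\pi_j}\|_2^2\le Z\le23\ell$.

**Step 3: estimation.** The empirical marginals $\mu_j$ of $mA$ samples from $\nu$ satisfy
$$\mathbb E\sum_j\|\sqrt{\mu_j}-\sqrt{\nu_j}\|_2^2\le\sum_j\mathbb E\,\chi^2(\mu_j\|\nu_j)\le1.$$
By Markov's inequality, the sum on the left exceeds $4$ with probability at most $1/4$. Likewise, the attempt gives up with probability at most $1/4$. In the remaining case the total squared distance from $\pi$ is at most $46\ell+8\le50\ell$. ∎

### A.3 Construction of the Coverage Tests

*Proof of Lemma 2.* **Case (K).** Apply Lemma 3 at each known stage with $\delta'=\delta/(6HS)$. Choose an integer $k=O(D)$ with $2^{-k}e^{50\ell}\le(\xi/4)^2$.

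A *pinning* of a product distribution replaces at most $2k$ of its marginals by point masses. Let $\mathcal P$ contain all pinnings of all listed distributions, so that $|\mathcal P|=N^{O(D)}$. Put $\bar\mu=\sum_{\mu'\in\mathcal P}\mu'$ and $\Gamma=2R|\mathcal P|/\xi$. The tests are
$$t_{\mu'}(a)=\mathbf 1\{\bar\mu(a)\le\Gamma b(a)\}\,\frac{\mu'(a)}{\Gamma b(a)}\in[0,1],\qquad\mu'\in\mathcal P,$$
with value $0$ where $b(a)=0$.

Suppose the stage is covered and $\mu$ is as in Lemma 3. Decompose $\sqrt{\pi_j}=\rho_j\sqrt{\mu_j}+\psi_j$ with $\psi_j\perp\sqrt{\mu_j}$. Then $\rho_j^2+\|\psi_j\|_2^2=1$ and $\sum_j\|\psi_j\|_2^2\le50\ell$. Expanding the product gives an orthogonal decomposition
$$\sqrt\pi=\sum_{J\subseteq[m]}\varphi_J,\qquad\varphi_J(a)=\prod_{j\in J}\psi_j(a_j)\prod_{j\notin J}\rho_j\sqrt{\mu_j(a_j)}.$$
For $\varphi=\sum_{|J|\le k}\varphi_J$ we have
$$\|\sqrt\pi-\varphi\|_2^2\le2^{-k}\sum_J2^{|J|}\|\varphi_J\|_2^2=2^{-k}\prod_j\big(1+\|\psi_j\|_2^2\big)\le(\xi/4)^2.$$
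Since $\|\sqrt\pi+\varphi\|_2\le2$, it follows that $\|\pi-\varphi^2\|_1\le\xi/2$.

For $|J|,|J'|\le k$, the product $\varphi_J\varphi_{J'}$ is a combination of at most $A^{2k}$ pinnings of $\mu$, with coefficients in $[-1,1]$. Hence $\varphi^2=\sum_{\mu'}\eta_{\mu'}\mu'$ with $\sum|\eta_{\mu'}|\le((m+1)A)^{2k}$. Take $\theta_{\mu'}=\Gamma\eta_{\mu'}$. Then
$$\mathbb E_b\Big|w-\sum_{\mu'}\theta_{\mu'}t_{\mu'}\Big|\le\|\pi-\varphi^2\|_1+\pi(\bar\mu>\Gamma b)\le\frac\xi2+\frac{R|\mathcal P|}\Gamma=\xi .$$

**Case (P).** Let $k=\lceil\log_2(R^3/\xi)\rceil=O(D)$. The tests are the indicators $\mathbf 1\{a_J=c_J\}$ with $|J|<k$.

At a covered stage, put $R_j=\max_c\pi_j(c)/b_j(c)$ and $u_j=1-\pi_j/(R_jb_j)\in[0,1]$, both on the support of $b_j$. Then
$$\prod_jR_j\le R,\qquad w=\prod_jR_j(1-u_j),\qquad\sum_j\mathbb E_b u_j=\sum_j(1-1/R_j)\le\ln R.$$
The Bonferroni inequalities and independence give
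$$\mathbb E_b\Big|\prod_j(1-u_j)-\sum_{|J|<k}(-1)^{|J|}\prod_{j\in J}u_j\Big|\le\sum_{|J|=k}\prod_{j\in J}\mathbb E_bu_j\le\frac{(\ln R)^k}{k!}\le2^{-k}R^2.$$
After multiplication by $\prod_jR_j$, the error is at most $\xi$. The approximation is a combination of at most $(mA+1)^k$ tests, with coefficients of absolute value at most $R$. ∎

## B Proofs in Section 3

We repeatedly use one concentration bound. Fix the model and the menus, and hence the plan. By (2), $\sum_ip_\tau(i)^2\le2R\bar p_\tau^2/K$. Suppose the outcomes $o_i$ are independent. Hoeffding's inequality shows that $\sum_{i:a_j^{x,i}=c}z^{j,\pm}_{\tau,i}(o_i)$ deviates from its mean by more than $\xi\bar p_\tau$, in either given direction, with probability at most
$$e^{-\xi^2K/(RH^2)}. \tag{8}$$

### B.1 Calibration

**Lemma 4.** *With probability at least $1-\delta/6$, the final model satisfies the following for every channel $\kappa$ at a known stage.*

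1. *Every coverage test has $|\mathrm{adv}_\kappa(f)|\le3\gamma$.*
2. *With fresh menus and outcomes drawn from $q^*_\kappa$, we have $\mathbb P(\mathsf{Alarm}_\kappa=1)\le2\delta_0$.*

*Proof.* With probability at least $1-\delta/12$, all estimates are accurate. Each update then uses a test whose advantage has the estimated sign and absolute value at least $\gamma$. Projection onto the simplex does not increase the distance to $q_\kappa^*(\cdot|a)$. The potential
$$\sum_\kappa\mathbb E_{a\sim b_x}\|q_\kappa(\cdot|a)-q_\kappa^*(\cdot|a)\|_2^2$$
therefore decreases by at least $2\gamma^2/|\mathcal O|-\gamma^2/|\mathcal O|$. It starts at no more than $2HSmA$, so the loop ends by its stopping rule. Every test of the last round has absolute advantage at most $3\gamma$, which proves the first claim.

Suppose that in some round the current model violates the second claim for a channel $\kappa$. Let $P_i$ be the alarm probability when the first $i$ outcomes come from $q_\kappa^*$ and the others come from $q_\kappa$. Then $P_K>2\delta_0$. By (8), (1) and a union bound, $P_0\le\delta_0$. A random alarm test $f$ thus satisfies
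$$\mathbb E_f\,\mathrm{adv}_\kappa(f)=\frac1K\sum_{i=1}^K(P_i-P_{i-1})>\frac{\delta_0}K.$$
Advantages are at most $1$. So with probability at least $\delta_0/(2K)$, the test has advantage greater than $\delta_0/(2K)\ge3\gamma$. Except with probability $\delta/(12T)$, the round contains such a test and cannot be the last round. A union bound over the rounds finishes the proof. ∎

The next two lemmas condition on a model with these properties. Their probabilities refer to the final menus, which are independent of the model.

### B.2 The Program Bounds the True Gap

**Lemma 5.** *With probability at least $1-\delta/6$, we have $\mathrm{Gap}_{\rm CE}(\sigma)\le H-\mathrm{OPT}+4\xi AH$.*

*Proof.* Call the menus *bad* for $\kappa=(x,j,c')$ if some node $\tau$ at $x$, some sign and some $c$ satisfy
$$\sum_{i:\,a_j^{x,i}=c}\big\langle(q_\kappa-q_\kappa^*)(\cdot|a^{x,i}),\,z^{j,\pm}_{\tau,i}\big\rangle>2\xi\bar p_\tau .$$
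Given bad menus, (8) shows that outcomes from $q^*_\kappa$ raise the alarm with probability at least $1/2$. By Lemma 4, the menus are bad for $\kappa$ with probability at most $4\delta_0$. They are never bad at unknown stages. With probability at least $1-\delta/6$, they are therefore bad for no channel.

Let $\widetilde Y$ be given by (3) for the same plan, with $q^{\rm true}$ in place of $q$. Since $z\ge0$ and $z(\perp)=0$, we have $\langle q_\kappa^*,z\rangle\le\langle q^{\rm true}_\kappa,z\rangle$. Each inner sum in (3) thus exceeds its value under $q^{\rm true}$, with the same $z$, by at most $2\xi\bar p_\tau$. Backward induction gives
$$Y_\tau^{j,\pm}\le\widetilde Y^{j,\pm}_\tau+2\xi A(H-h+1)\,\bar p_\tau .$$

Now $\widetilde Y^{j,+}_{\rm root}$ is the true value of player $j$ under $\sigma$. The recursion for $\widetilde Y^{j,-}_\tau/\bar p_\tau$ is the Bellman equation of a player who sees the node and its own recommendation, and who minimizes $\sum_h(1-r_h)$. Given the node, the rest of the history does not affect future play. Hence every deviation has value at most $H-\widetilde Y^{j,-}_{\rm root}$. The gain of player $j$ is at most
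$$H-\widetilde Y^{j,-}_{\rm root}-\widetilde Y^{j,+}_{\rm root}\le H-\mathrm{OPT}+4\xi AH. \qquad\blacksquare$$

### B.3 The Program Competes with Covered Strategies

**Lemma 6.** *Suppose that $C(\pi)\le C$, that the conclusion of Lemma 2 holds for $\pi$, and that every stage with $d_h(s)\ge\xi/(CS)$ is known. With probability at least $1-\delta/6$,*
$$\mathrm{OPT}\ge H-\mathrm{Gap}(\pi)-14\,\xi A|\mathcal O|H^2.$$

*Proof.* **Step 1: uncovered stages are rare.** Fix $j$ and a Markov policy $\pi_j'$. Let $d'_h(s)$ be the state distribution of $(\pi_j',\pi_{-j})$. Player $j$ may switch to any pure action at step $h$, so Definition 1 gives
$$d_h'(s)\,\pi_{x,-j}(a_{-j})\le C\,d_h(s)\,b_x(a)\qquad\text{for all }a.$$
If $\pi_{x,-j}(a_{-j})>Rb_x(a)$ for some $a$, then $d'_h(s)\le\xi d_h(s)$. If $x$ is unknown, then $d_h'(s)\le Cd_h(s)\le\xi/S$. Hence, at each step,
$$\mathbb P_{\pi_j',\pi_{-j}}\big((h,s_h)\text{ is not }j\text{-covered}\big)\le2\xi. \tag{9}$$

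**Step 2: a plan that imitates $\pi$.** At a covered stage, let $u_x(i)$ be the distribution on $[K]$ proportional to $w_x(a^{x,i})$. At other stages, let it be uniform. Consider the functions $F=1$ and
$$F(a)=\mathbf 1\{a_j=c\}\,q_{(x,j,c')}(o|a).$$
By Hoeffding's inequality and (1), with probability at least $1-\delta/6$ all of them satisfy
$$\Big|\frac1K\sum_iw_x(a^{x,i})F(a^{x,i})-\mathbb E_{\pi_x}F\Big|\le\xi$$
at all covered stages. In particular $u_x(i)\le2R/K$, so $p_\tau(i)=\bar p_\tau u_x(i)$ is a plan. Normalizing the weights adds an error of at most $\xi$, so $|\sum_iu_x(i)F(a^{x,i})-\mathbb E_{\pi_x}F|\le2\xi$.

By Lemmas 2 and 4, replacing $q$ by $q^*$ changes $\mathbb E_{\pi_x}F$ by at most $\xi+3\gamma B\le2\xi$. At a $j$-covered stage, Lemma 1 shows that replacing $q^*$ by $q^{\rm true}$ changes it by at most $\xi$ more.

Let $Q_{x,j}(\cdot|c')$ be the true outcome law when player $j$ plays $c'$ and the others follow $\pi$. Since $\pi_x$ is a product, every $j$-covered stage satisfies
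$$\Big|\sum_{i:\,a_j^{x,i}=c}u_x(i)\,q_{(x,j,c')}(o|a^{x,i})-\pi_{x,j}(c)\,Q_{x,j}(o|c')\Big|\le5\xi. \tag{10}$$

**Step 3: the value of this plan.** By homogeneity, $Y_\tau^{j,\pm}=\bar p_\tau U_x^{j,\pm}$ for numbers $U_x^{j,\pm}\in[0,H-h+1]$ that depend only on the stage. Equations (3) and (10) give
$$U_x^{j,\pm}\ge\sum_c\pi_{x,j}(c)\min_{c'\in\Phi^\pm(c)}\mathbb E_{Q_{x,j}(\cdot|c')}\big[g^\pm(r)+U^{j,\pm}_{(h+1,s')}\big]-e_j(x).$$
Here $e_j(x)=5\xi A|\mathcal O|H$ at $j$-covered stages, and $e_j(x)=H$ elsewhere.

For the sign $+$, unroll this inequality under $\pi$. For the sign $-$, unroll it under the Markov deviation that attains the minima. By (9), the accumulated error in each case is at most
$$5\xi A|\mathcal O|H^2+2\xi H^2\le7\xi A|\mathcal O|H^2.$$
Therefore
$$Y^{j,+}_{\rm root}+Y^{j,-}_{\rm root}\ge V_j^\pi+H-\max_{\pi_j'}V_j^{\pi_j',\pi_{-j}}-14\xi A|\mathcal O|H^2$$
for every $j$, which proves the lemma. ∎

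### B.4 Resources and the Main Theorem

*Proof of Proposition 1.* The number of rounds, the number of tests per round and $1/\gamma$ are all $N^{O(D)}$. For a sample $(a,o)$ from Lemma 1, the quantity
$$f(a,o)-\langle q_\kappa(\cdot|a),f(a,\cdot)\rangle\in[-1,1]$$
is an unbiased estimate of the advantage. Hence each estimate needs $N^{O(D)}$ samples. Drawing an alarm test needs $\mathrm{poly}(N)$ samples. The expected total number of tuples used is therefore at most an explicit $\bar n=N^{O(D)}$. Set
$$n_0=\lceil6\bar n/\delta\rceil,\qquad n=\Big\lceil\frac{CS}\xi\Big(2n_0+8\ln\frac{6HS}\delta\Big)\Big\rceil .$$

To evaluate the model at $(x,a)$, replay the updates in order while maintaining the predictions of all channels at $x$ on this $a$. A coverage update costs $N^{O(D)}$. An alarm update costs one call to $\mathsf{Plan}$, using the maintained predictions and the stored predictions on the frozen items. The linear program has size $(SK)^H\mathrm{poly}(N)=N^{O(H)}$.

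An update multiplies the common denominator of a prediction by the denominator of its increment and by an integer at most $|\mathcal O|$. Alarm tests are Boolean, and coverage tests do not depend on the model. Bit lengths thus grow additively and remain $N^{O(D)}$. The model is evaluated $N^{O(D)}$ times, and each rejection-sampling trial consumes a tuple. The total time is $N^{O(H+D)}$. ∎

*Proof of Theorem 1.* If the comparator set is empty, there is nothing to prove. Otherwise it is compact, and we fix a minimizer $\pi$.

By a Chernoff bound, with probability at least $1-\delta/6$ all stages with $d_h(s)\ge\xi/(CS)$ are known. Conditional on the state counts, the tuples at each stage are independent and identically distributed. We may therefore couple CMP with a run that has an unlimited supply. By Markov's inequality, that run uses more than $n_0$ tuples with probability at most $\delta/6$.

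Lemmas 2, 4, 5 and 6 each fail with probability at most $\delta/6$. Outside these six events, since $|\mathcal O|\le3S$,
$$\mathrm{Gap}_{\rm CE}(\sigma)\le\mathrm{Gap}(\pi)+18\,\xi A|\mathcal O|H^2\le\mathrm{Gap}(\pi)+\epsilon. \qquad\blacksquare$$

## C Proofs in Section 4

### C.1 One-step Games

*Proof of Theorem 2.* **The games.** Fix $U$ of size $k=\lfloor\log_2L\rfloor$, a shift $v\in\{0,1\}^L$ and a bit $\omega$. There are $m=2L+2$ players with binary actions.

- $L$ *bit players* jointly choose $u\in\{0,1\}^L$ and receive $0$.
- A *leader* stays or exits. Staying pays $1/4$. Exiting pays $\chi_U(u\oplus v)\oplus e$, where $e\sim\mathrm{Ber}(1/4)$.
- Each of $L$ *followers* receives $1$ if it plays $1$ and the leader exits, and $0$ otherwise.
- Let $E$ be the event that the leader exits and all followers play $1$. An *auditor* receives $1$ if $E$ occurs and it plays $\omega$, and $0$ otherwise.

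Let the bit players in $U$ play $u_i=v_i$, let the leader stay, and let everyone else play uniformly. This is an NE. Under uniform data, its unilateral coefficient is at most $2^{k+2}\le2m$.

**What a CCE reveals.** Suppose $\sigma$ is an $\epsilon$-CCE for both values of $\omega$. The auditor's deviations give
$$\mathbb P_\sigma(E,\ \text{the auditor does not play }\omega)\le\epsilon\qquad(\omega=0,1).$$
Hence $\mathbb P_\sigma(E)\le2\epsilon$. For each follower, the deviation to $1$ shows that the leader exits while that follower plays $0$ with probability at most $\epsilon$. So the leader exits with probability at most $(L+2)\epsilon$. By always exiting, the leader gains $\frac12\mathbb P_\sigma(\text{stay},\ \chi_U(u\oplus v)=1)$. Therefore
$$\mathbb P_\sigma\big(\chi_U(u\oplus v)=1\big)\le(L+4)\epsilon. \tag{11}$$

**The reduction.** Suppose a learner runs in time $N^{o(\log N)}$. Take $C=2m$ and $\epsilon=\delta=L^{-3}$, so that $N=\mathrm{poly}(L)$. Choose $v$ uniformly.

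Turn each noisy example $(u',y)$ into a tuple by setting $u=u'\oplus v$ and drawing the other actions uniformly. Use $y$ as the reward for exiting, record $0$ for the auditor, and compute the remaining rewards directly. For either $\omega$, the resulting dataset is within total variation distance $n2^{-L}$ of a correct one.

Run the learner, draw $u$ from its output, and return $u\oplus v$. By (11), this vector lies in the hyperplane $\{\chi_U=0\}$ except with probability
$$(L+4)\epsilon+2\delta+2n2^{-L}=O(L^{-2}).$$
The law of the dataset depends on $v$ only through $\chi_U(v)$. Given this bit, $u$ is independent of $v$. Hence, conditional on lying in the hyperplane, the returned vector is uniform on it.

Repeat the experiment $2L$ times independently. With probability $1-o(1)$, all the vectors lie in the hyperplane and span it. Gaussian elimination then recovers $U$. The total time is $L^{o(\log L)}$, which contradicts Assumption 3. ∎

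### C.2 Long Horizons

*Proof of Theorem 3.* Take a graph on $[M]$ and an integer $k\ge2$. We may assume that the graph has an edge. For a vertex $v$, put
$$\psi_1(v)=v/M,\qquad\psi_2(v)=1-(v/M)^2.$$

**The games.** The horizon is $H=k+2$. There are $m=2k+3$ players: a *chooser*, two *auditors*, and *claimants* $(i,l)$ for $i\in[k]$ and $l\in\{1,2\}$. The chooser's actions are the ordered edges $(w,w')$. An edge has class $1$ if $w<w'$, and class $2$ otherwise. Every other player has actions $\{0,1,2\}$, and is said to *exit* when its action is nonzero. There are four games, indexed by $\omega\in\{1,2\}^2$. All unspecified rewards are zero.

- At step $i\le k$, let $v_i$ be the first endpoint of the chooser's edge. If nobody exits, the next state is $v_i$.
- At step $i+1$ in state $v_i$, claimant $(i,l)$ receives $\frac2k\psi_l(v_i)$ if it exits.
- If nobody exits at step $k+1$, the next state is a uniformly random pair $J=\{i<i'\}\subseteq[k]$.
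- At step $k+2$ in state $J$, the chooser names an edge $(w_i,w_{i'})$. Claimants $(i,l)$ and $(i',l)$ receive $\psi_l(w_i)$ and $\psi_l(w_{i'})$. The other actions have no effect.
- The first exit during steps $1,\dots,k+1$ leads to an audit state. This state is $e_2$ if auditor $1$ exits at that step, and $e_1$ otherwise.
- In state $e_t$, auditor $t$ receives $1$ if the chooser's edge has class $\omega_1$ and the auditor plays $\omega_2$. The game then enters an absorbing state.

Under the behavior policy, the chooser plays uniformly. Every other player independently plays each nonzero action with probability $1/(4mH)$, except that auditor $t$ always plays $0$ in $e_t$. Let $d_h$ be the state-action distribution of this policy. The data have the same law in all four games and can be generated from the graph.

**A clique gives a covered equilibrium.** Let $v_1^*,\dots,v_k^*$ be a clique. The chooser names $v_i^*$ at step $i$ and answers the pair $\{i<i'\}$ with $(v_i^*,v_{i'}^*)$. In audit states it plays an edge whose class differs from $\omega_1$. At step $i+1$ in a vertex state other than $v_i^*$, claimants $(i,1)$ and $(i,2)$ both exit. In all other cases the non-choosers play $0$.

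This strategy is an equilibrium from every reachable stage. The chooser always receives $0$. An auditor receives $0$ whatever it does. When nobody else exits, claimant $(i,l)$ expects $\frac2k\psi_l(v_i^*)$ by continuing, and exiting pays either the same amount or $0$. When someone else exits, the prescribed action of each claimant is also optimal.

Auditor $t$ cannot reach $e_t$ by a unilateral deviation. Moreover, under any unilateral deviation at most two players exit at a time. Every joint action that arises thus has behavior probability at least $1/\mathrm{poly}(M,k)$. Every reachable stage has such a probability as well, because a behavior episode has no exit with probability at least $1/2$, and any reachable stage can be reached with at most one exit and at most one prescribed choice of the chooser. Hence the unilateral coefficient is at most an explicit $C=\mathrm{poly}(M,k)$.

**A CCE rarely reaches an audit.** Let $\sigma$ be an $\epsilon$-CCE in all four games. We couple obedient and deviating play by using the same randomness of the mediator and the same $J$. Let $E_t$ be the event that obedient play reaches $e_t$. Its probability does not depend on $\omega$.

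Let auditor $t$ deviate by playing $\omega_2$ in $e_t$ and $0$ everywhere else. On $E_t$, the deviating play still reaches $e_t$. For $t=1$, the play before the audit is unchanged. For $t=2$, the only possible change is at the step where auditor $1$ exits, and it does not affect the transition.

Averaged over $\omega$, the deviation pays at least $\mathbb P(E_t)/2$, while obedience pays at most $\mathbb P(E_t)/4$. So $E=E_1\cup E_2$ has probability at most $8\epsilon$.

**The final answer agrees with the earlier choices.** For $X\subseteq[M]$, let claimant $(i,l)$ exit at step $i+1$ if the state is in $X$, and play $0$ otherwise. On $E$ this loses at most $1$. On $E^c$ it changes the reward by
$$\mathbf 1\{v_i\in X\}\Big(\tfrac2k\psi_l(v_i)-\mathbf 1\{i\in J\}\,\psi_l(w_i)\Big).$$
The pair $J$ is independent of the play through step $k+1$, and it contains $i$ with probability $2/k$. Writing $F_i=E^c\cap\{i\in J\}$, we obtain
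$$\mathbb E\big[\mathbf 1_{F_i}\,\phi(v_i)\,(\psi_l(v_i)-\psi_l(w_i))\big]\le9\epsilon \tag{12}$$
for every indicator function $\phi$. Taking convex combinations extends (12) to all $\phi:[M]\to[0,1]$.

Now use the identity
$$\frac{(v-w)^2}{M^2}=2\psi_1(v)\big(\psi_1(v)-\psi_1(w)\big)+\big(\psi_2(v)-\psi_2(w)\big).$$
Two applications of (12) give $\mathbb P(F_i,\ w_i\ne v_i)\le27M^2\epsilon$.

Suppose $E^c$ occurs and $v_1,\dots,v_k$ do not form a $k$-clique. With conditional probability at least $1/\binom k2$, the pair $J$ indexes two vertices that are equal or nonadjacent. The chooser must answer with an edge, so $w_i\ne v_i$ for some $i\in J$. Hence
$$\mathbb P(E^c,\ v_1,\dots,v_k\text{ do not form a }k\text{-clique})\le14k^3M^2\epsilon .$$
For $\epsilon=1/(50k^3M^2)$, one episode of $\sigma$ exhibits a $k$-clique with probability at least $0.7$.

**The reduction.** Run the learner with this $\epsilon$ and $\delta=1/10$, stopping it at its time bound. Simulate one episode and check whether $v_1,\dots,v_k$ form a $k$-clique. If the graph has a $k$-clique, the output is an $\epsilon$-CCE in all four games with probability at least $0.6$, because its law is the same in each. We then find a clique with probability at least $0.42$. If there is none, the check never succeeds.

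Since $N=\mathrm{poly}(M,k)$, a polynomial-time learner would put Clique in $\mathsf{BPP}$. For the first statement, Lokshtanov et al. (2018) show that under ETH no $2^{o(k\log k)}$-time algorithm decides whether a graph on $[k]\times[k]$ has a clique with one vertex in each row. Their reduction is deterministic, so the randomized version follows from randomized ETH. Deleting the edges within rows makes this a $k$-clique problem with $M=k^2$. On these instances, $N^{o(H)+O(\log N)}=2^{o(k\log k)}$, which completes the proof. ∎
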